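# An exchange algorithm for low-pass and Gaussian superresolution with subquadratic arithmetic cost in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the total cost of total variation minimization over measures in a fixed dimension $d\ge2$. The $m$ measurements are regular samples of an ideal low-pass filter, of a Gaussian blur of fixed width in pixels, or of any operator that local recursive filters approximate well. For a quadratic data term, a deterministic algorithm finds an $\varepsilon$-optimal discrete measure in $m^{5/2-2/d}$ real arithmetic operations, up to factors polylogarithmic in $m$, $1/\varepsilon$ and the size of the data. The bound uses fast matrix multiplication, and equals $m^{3/2}$ for images and $m^{11/6}$ for volumes. It needs no separation, uniqueness or non-degeneracy, and it includes the search for new grid points.

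## I. EXCHANGE ALGORITHMS

Fix $d\ge2$. Let $\Omega=[0,n]^d$, $I=\{0,\dots,n-1\}^d$ and $m=n^d$. The *pixels* are the cubes $i+[0,1]^d$, $i\in I$. Continuous functions $a_j:\Omega\to[-1,1]$, $j\in I$, define $(A\mu)_j=\int a_j\,d\mu$. Given data $y$ and $\lambda>0$, consider

$$\min_{\mu}\ J(\mu):=\|\mu\|_{\mathcal M}+\tfrac\lambda2|A\mu-y|^2,\tag{$\mathcal P$}$$

where $|\cdot|$ is the Euclidean norm. The measures may be real, non-negative or complex. We let $U$ be $[-1,1]$, $[0,1]$ or the closed unit disc accordingly. The dual problem is

$$\max_q\ \operatorname{Re}\langle q,y\rangle-\tfrac1{2\lambda}|q|^2\quad\text{s.t.}\quad\operatorname{Re}\big(\bar u\,(A^*q)(x)\big)\le1\quad(x\in\Omega,\ u\in U).\tag{$\mathcal D$}$$

Its unique solution is $q^\star=\lambda(y-A\mu^\star)$, for any minimizer $\mu^\star$ of $(\mathcal P)$. We write $J^\star=J(\mu^\star)$.

Flinth, de Gournay and Weiss [13], [14] solve $(\mathcal P)$ on a finite grid, insert the local maximizers of $|A^*q|$ that exceed one, and repeat. Under a non-degeneracy condition they prove eventual linear convergence; see also [22]. This does not yet bound the running time. The transient phase is not quantified, the maximizers have to be found [15], and the discrete problems become ill-conditioned as the grid clusters [13, Sec. III].

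We obtain such a bound by moving the exchange step inside the pixels.

### Algorithm B (outline)

1) Describe the measure in each pixel by polylogarithmically many moments. Keep the dual variable strictly feasible.
2) In each pixel whose variables have moved appreciably, build a small grid by point insertion, to low accuracy.
3) Take one interior point step in the metric defined by these grids.
4) Repeat steps 2) and 3) about $\sqrt m$ times.

For $d=1$, the Fourier case of $(\mathcal P)$ is a semidefinite program [4], [2], [17]. In several variables, moment cones generally have no semidefinite representation [24], and one turns to hierarchies of relaxations [7]. Uniform grids have size polynomial in $1/\varepsilon$. General cutting plane methods are logarithmic in $1/\varepsilon$, but their best bound is cubic in $m$, in addition to the cost of a global separation oracle [18]. We know of no earlier unconditional bound that is subquadratic in $m$ and polylogarithmic in $1/\varepsilon$ for $d=2$ or $3$.

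The closest work concerns finite linear programs. Dong, Goranci, Li, Sachdeva and Ye [8] give a randomized algorithm which, for constraints laid out on a $d$-dimensional lattice, has the same exponent $5/2-2/d$. Thus removing the grid costs only polylogarithmic factors relative to their bound. From [8] we take the low-rank updating of a nested dissection [16] on a dyadic schedule; lazy updating goes back to [19]. The exponential potential of Section IV comes from [21], [5], [9]. The method of [9] also allows convex blocks, through self-concordant barriers, with a running time stated for blocks of bounded dimension.

Barriers built from inscribed ellipsoids appear in [26], [21]. Our insertion step is the classical one for optimal designs [20], [27]. Low-order local moments are used in [12], and the compression of the low-pass kernel follows the ideas of [10], [1]. What we add is a regularity estimate that makes approximate optimal designs usable as a barrier for infinitely many constraints (Lemma III.1), and a reduction of $(\mathcal P)$ to a lattice of such constraints (Section V).

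## II. GLOBAL COMPLEXITY

We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers at unit cost. Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied, and hence inverted [3], in $O(k^\omega)$ operations. One may take $\omega<5/2$ [6].

A *local model of size $\Lambda$* is a list of at most $\Lambda$ pairs $(E_l,F_l(t))$ of real $I\times I$ matrices with the following properties:

1) $E_l$ is invertible, and the entries of $F_l(t)$ are polynomials in $t\in[0,1]^d$ of degree at most $\Lambda$ in each variable.
2) The $(j,i)$ entries of $E_l$ and $F_l$ vanish when $i$ and $j$ are at cyclic $\ell^\infty$-distance more than $\Lambda$.
3) The entries of $E_l$, the coefficients of $F_l$ and the norm of $E_l^{-1}$ are bounded by $e^\Lambda$.

Its *error* is
$$\max_{i,j,t}\Big|a_j(i+t)-\sum_l\big(E_l^{-1}F_l(t)\big)_{j,i}\Big|.$$
A family of operators, indexed by $n$, is *localizable* if, for every integer $L\ge2+\log m$, a local model of error at most $e^{-L}$ and size $L^{O(1)}$ can be computed in $mL^{O(1)}$ operations.

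**Proposition II.1.** *The following operators are localizable.*

1) *The ideal low-pass filter: $n\ge3$ is odd and $a_j(x)=\prod_{h=1}^d\chi(x_h-j_h)$, where $\chi(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}$.*
2) *The Gaussian blur $a_j(x)=\exp(-|x-j|^2/2\varsigma^2)$, for fixed $\varsigma>0$.*
3) *Any $a_j$ supported within a bounded distance of $j$ and given on each pixel by a polynomial of bounded degree.*

In the first case, $A\mu$ is the inverse discrete Fourier transform of the $m$ lowest Fourier coefficients of $\mu$ on the torus. Up to a rescaling of $\lambda$, this is the setting of [4].

Our main result is the following. Put $\Theta=2+m+\lambda+|y|+1/\varepsilon$.

**Theorem II.2.** *Let $d\ge2$ be fixed and let $A$ be localizable. For all $y$, $\lambda>0$ and $\varepsilon\in(0,1)$, Algorithm B satisfies:*

1) *It returns a discrete measure $\mu$ and a vector $q$ with $J(\mu)\le J^\star+\varepsilon$ and $|q-q^\star|\le\varepsilon$.*
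2) *It inserts $m(\log\Theta)^{O(1)}$ grid points in total, and $\mu$ has at most that many atoms.*
3) *It is deterministic, and its number of operations is*
$$m^{5/2-2/d}\,(\log\Theta)^{O(1)}.$$
*With classical matrix multiplication, the exponent is $3-5/(2d)$, which is $7/4$ for $d=2$.*

The implied constants depend only on $d$ and on the constants in the definition of localizability.

Basis pursuit follows, up to a small residual. Suppose that $A\mu_0=y$ for some admissible $\mu_0$ with $\|\mu_0\|_{\mathcal M}\le R_0$, and take $\lambda=2(R_0+1)/\varepsilon^2$. The output then satisfies
$$|A\mu-y|\le\varepsilon,\qquad\|\mu\|_{\mathcal M}\le\min\{\|\mu'\|_{\mathcal M}:A\mu'=y\}+\varepsilon.$$
For real or complex measures and the low-pass filter, one may take $R_0=\sum_j|y_j|$.

We do not analyze bit complexity, and we do not treat missing frequencies. The powers of the logarithm are large, so the theorem makes no claim about practical speed.

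## III. LOCAL EXCHANGE

Let $X=[0,1]^d\times U\subset\mathbb R^{d'}$, where $d'\le d+2$. Let $\psi(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$ in each variable, with $\ell\ge2$. We identify $p\in\mathbb R^D$ with the polynomial $p(x)=\langle p,\psi(x)\rangle$. The notation $p>0$ or $p\ge0$ refers to its values on $X$.

A *design* is a finitely supported probability measure $w$ on $X$. For $p>0$ set
$$M(w,p)=\sum_xw(x)\frac{\psi(x)\psi(x)^T}{p(x)^2}.$$
For fixed $p$, these matrices form a compact convex set that contains positive definite elements. Let $M(p)$ be the unique one of largest determinant, and define
$$g(p)=M(p)p,\qquad\|h\|_p^2=h^TM(p)h,\qquad\|\sigma\|_p^{*2}=\sigma^TM(p)^{-1}\sigma.$$
Note that $\|p\|_p=\|g(p)\|_p^*=1$. The first-order optimality condition [20] reads
$$\psi(x)^TM(p)^{-1}\psi(x)\le D\,p(x)^2\qquad(x\in X),\tag{1}$$
with equality on the support of an optimal design. Consequently, for every $h$, every design $w$ and every $p'>0$,
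$$|h(x)|\le\sqrt D\,\|h\|_p\,p(x),\qquad\operatorname{tr}\big(M(p)^{-1}M(w,p')\big)\le D\,p^TM(w,p')p.\tag{2}$$

Optimal designs may jump as $p$ varies. The next lemma shows that $M(p)$ and $g(p)$ do not.

**Lemma III.1.** *Put $\kappa=108D^2$ and $\gamma=1/(6\kappa)$. Let $p>0$, $\|h\|_p\le1/(12D)$ and $p'=p+h$. Then $p'>0$, and:*

1) $(1-4D\|h\|_p)M(p)\preceq M(p')\preceq(1+4D\|h\|_p)M(p)$.
2) $\|g(p')-g(p)\|_p^*\le6D\|h\|_p$.
3) $\|g(p')-g(p)+\kappa M(p)h\|_p^*\le(1-\gamma)\kappa\|h\|_p$.
4) $\|c\|_p\le\sqrt D\,\langle g(p),c\rangle$ *for every polynomial $c\ge0$.*

*Proof.* By (2), $|h(x)|\le p(x)/12$, so $p'>0$. Write $M=M(p)$ and $M'=M(p')$. Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $M^{-1}M'$, and put $\vartheta=\max_k|\mu_k-1|$. Apply the trace inequality in (2) at both $p$ and $p'$. Since $p^TMp=p'^TM'p'=1$, we get
$$\frac{\vartheta^2}{1+\vartheta}\le\sum_k\Big(\mu_k+\frac1{\mu_k}-2\Big)\le-D\,(2p+h)^T(M'-M)h\le3D\vartheta\|h\|_p.$$
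Hence $\vartheta\le4D\|h\|_p$, which is 1). Item 2) follows from $g(p')-g(p)=(M'-M)p+M'h$.

For 3), let $w$ be optimal for $p$. The Cauchy–Binet formula gives
$$\frac{\det M(w,p')}{\det M}=\mathbb E\prod_{x\in S}\frac{p(x)^2}{p'(x)^2},$$
where $S$ is a random $D$-element subset of the support of $w$. It contains $x$ with probability $w(x)\psi(x)^TM^{-1}\psi(x)/p(x)^2=Dw(x)$.

Set $\varphi=\frac1{2D}\log\det M(\cdot)$. Jensen's inequality, and $-\log(1+t)\ge-t+t^2/3$ for $|t|\le1/2$, give
$$\varphi(p')-\varphi(p)\ge-\sum_xw(x)\log\frac{p'(x)}{p(x)}\ge-\langle g(p),h\rangle+\tfrac13\|h\|_p^2.$$
Exchanging $p$ and $p'$ gives $\varphi(p)-\varphi(p')\ge\langle g(p'),h\rangle$. Adding the two inequalities,
$$\langle g(p')-g(p),h\rangle\le-\tfrac13\|h\|_p^2.$$
With 2), the square of the left side of 3) is therefore at most
$$(36D^2-2\kappa/3+\kappa^2)\|h\|_p^2\le(\kappa-1/6)^2\|h\|_p^2.$$

Finally, (2) gives
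$$\|c\|_p^2=\sum_xw(x)\frac{c(x)^2}{p(x)^2}\le\sqrt D\|c\|_p\sum_xw(x)\frac{c(x)}{p(x)}=\sqrt D\|c\|_p\langle g(p),c\rangle.\qquad\square$$

**Lemma III.2.** *Let $\delta\in(0,1)$. Suppose that $D,1/\delta\le\Lambda$, that $|p|\le e^\Lambda$, and that $p\ge e^{-\Lambda}$ on $X$. In $\Lambda^{O(1)}$ operations one can compute a design $w$ with $\Lambda^{O(1)}$ points such that*
$$(1-\delta)M(p)\preceq M(w,p)\preceq(1+\delta)M(p).$$

*Proof.* Start from the uniform design on the $D$ points of $\{0,\frac1{2\ell},\dots,\frac12\}^{d'}\subset X$. Define
$$\operatorname{lev}(x)=\psi(x)^TM(w,p)^{-1}\psi(x)/p(x)^2.$$
While $\max_X\operatorname{lev}\ge D+\delta^2/4$, find $x$ with $\operatorname{lev}(x)\ge D+\delta^2/8$. Give it weight $\tau=\delta^2/(32D^2)$, after multiplying the old weights by $1-\tau$.

An insertion multiplies the determinant by $(1-\tau)^{D-1}(1+\tau(\operatorname{lev}(x)-1))$. Its logarithm thus grows by at least
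$$\tau\delta^2/8-2\tau^2D^2=\delta^4/(512D^2).$$
The initial Vandermonde matrix is invertible, and its entries have the common denominator $(2\ell)^{\ell d'}$. So the initial log-determinant is at least $-\Lambda^{O(1)}$. Every $M(w,p)$ has norm $e^{O(\Lambda)}$. Hence there are $\Lambda^{O(1)}$ insertions, and $\|M(w,p)^{-1}\|\le\exp(\Lambda^{O(1)})$ throughout.

Whether a given box contains a point of $X$ with $\operatorname{lev}\ge D+\delta^2/4$ is a system of $O(1)$ polynomial inequalities of degree $O(\ell)$ in $d'$ variables. For a fixed number of variables and of inequalities, solvability can be decided in a number of real operations polynomial in the degree [23, Part I, Thm. 1.1]. The Lipschitz constant of $\operatorname{lev}$ on $X$ is at most $\exp(\Lambda^{O(1)})$. So we bisect $\Lambda^{O(1)}$ times, always keeping a box that contains such a point. The projection of its center onto $X$ is a suitable $x$.

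At termination,
$$\operatorname{tr}(M(w,p)^{-1}M(p))\le D+\delta^2/4,\qquad\operatorname{tr}(M(p)^{-1}M(w,p))\le D.$$
The eigenvalues of $M(p)^{-1}M(w,p)$ therefore satisfy $\sum_k(\mu_k-1)^2/\mu_k\le\delta^2/4$. This forces $|\mu_k-1|\le\delta$. $\square$

## IV. PATH FOLLOWING

We now couple $N$ *blocks*. Block $i$ has a cost polynomial $c_i\in\mathbb R^D$, a matrix $B_i$ with $D$ rows, and an unknown measure $\nu_i\ge0$ on $X$. Consider the dual pair
$$\min\sum_i\int c_i\,d\nu_i\quad\text{s.t.}\quad\sum_iB_i^T\!\int\psi\,d\nu_i=b^\star,\tag{$\mathcal Q$}$$
$$\max\ \langle b^\star,z\rangle\quad\text{s.t.}\quad c_i-B_iz\ge0\quad\text{for all }i.\tag{$\mathcal Q^*$}$$

A block *uses* the coordinates of $z$ indexed by the non-zero columns of $B_i$. A *dissection* is a binary tree whose leaves are the blocks. The *boundary* of a node $v$ consists of the coordinates used both by a block below $v$ and by a block not below $v$. The *front* of a leaf is the set of coordinates it uses. The front of any other node is the union of the boundaries of its children. Let $f_v$ be the size of the front, or $1$ if it is empty, and put
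$$W=\sum_vf_v^2,\qquad f=\max_vf_v.$$

**Proposition IV.1.** *Suppose that $D,\log N\le\Lambda$, that $c_i\ge1$ on $X$, and that $|c_i|,\|B_i\|,|b^\star|\le e^\Lambda$. Suppose also that $|z|\le e^\Lambda$ on the feasible set of $(\mathcal Q^*)$. Given a dissection, one can compute feasible points of $(\mathcal Q)$ and $(\mathcal Q^*)$ with duality gap at most $e^{-\Lambda}$ in*
$$\Lambda^{O(1)}\sqrt N\;W\max(1,f^{\omega-5/2})$$
*operations. Each $\nu_i$ has $\Lambda^{O(1)}$ atoms, and Lemma III.2 is called $N\Lambda^{O(1)}$ times.*

The rest of this section is the proof.

### A. The iteration

Let $c_0>0$ be a small absolute constant. The constants in $O(\cdot)$ in parts B and C below do not depend on it. Set
$$\eta=\frac4\gamma\log\frac{32N^2}\gamma,\quad r=c_0\gamma,\quad\alpha=\frac{c_0\gamma}\eta,\quad\delta=\alpha r,$$
$$\beta=\frac{c_0\gamma\delta}{2\sqrt N},\quad b_0=\frac{c_0\gamma\delta e^{-\Lambda}}{8\sqrt D}.$$

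The state consists of $z$, the slacks $p_i=c_i-B_iz$, and vectors $\sigma_i\in\mathbb R^D$. We put $b=\sum_iB_i^T\sigma_i$.

To *refresh* block $i$ is to compute a design $w_i$ for $p_i$ by Lemma III.2, and to store
$$M_i=M(w_i,p_i),\qquad\bar\rho_i=\sigma_i-M_ip_i,\qquad\bar\pi_i=\exp(\eta\|\bar\rho_i\|_i^*/r).$$
Here $\|\cdot\|_i$ and $\|\cdot\|_i^*$ are the norms defined by $M_i$ and $M_i^{-1}$. Initially $z=0$ and every block is refreshed, with the choice $\sigma_i=M_ic_i$. Then $|\sigma_i|\le\sqrt D$.

The vector $b$ follows a prescribed sequence. It is multiplied by $1-\beta$ until $|b|\le b_0$. It is then replaced by $\theta b^\star$ with $\theta=b_0e^{-\Lambda}$. Finally, $\theta$ is multiplied by $1+\beta$ until $\theta\ge2Ne^\Lambda$. This takes $k_{\max}=\sqrt N\Lambda^{O(1)}$ steps, and $|b|\le e^{O(\Lambda)}$ throughout. Let $s$ be the least integer with $2^s>k_{\max}$.

### Algorithm B (step $k$, with prescribed increment $\Delta b$)

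1) Put $\tau_i=\alpha\bar\pi_i/|\bar\pi|$ and $H=\sum_iB_i^TM_iB_i$. Solve
$$\kappa H\Delta z=\Delta b+\sum_i\tau_iB_i^T\bar\rho_i.$$
2) Add $\Delta z$ to $z$. Add $\Delta p_i=-B_i\Delta z$ to $p_i$, and $\Delta\sigma_i=-\tau_i\bar\rho_i-\kappa M_i\Delta p_i$ to $\sigma_i$.
3) Record $\operatorname{len}_i^k=\kappa\|\Delta p_i\|_i+\|\Delta\sigma_i\|_i^*$. Refresh block $i$ if, for some $j\ge0$ with $2^j\mid k$,
$$\sum_{k-2^j<k'\le k}\operatorname{len}_i^{k'}>\frac\delta{2s}.$$

By construction, $\sum_iB_i^T\Delta\sigma_i=\Delta b$. Define
$$\rho_i=\sigma_i-g(p_i),\qquad u_i=\|\rho_i\|_{p_i}^*/r,\qquad\pi_i=e^{\eta u_i}.$$
We prove by induction that
$$p_i>0\ \text{ for all }i,\qquad\Psi:=\sum_i\pi_i\le e^\eta.\tag{3}$$
In particular, $u_i\le1$. Initially $u_i\le\alpha$, so $\Psi\le2N\le e^\eta$. Assume that (3) holds before a step.

### B. The size of a step

The time since the last refresh of block $i$ is a union of at most $2s$ dyadic intervals. None of them triggered a refresh. Hence, if $\bar p_i,\bar\sigma_i$ are the values at the last refresh,
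$$\kappa\|p_i-\bar p_i\|_i+\|\sigma_i-\bar\sigma_i\|_i^*\le\delta.$$
We also have
$$\rho_i-\bar\rho_i=(\sigma_i-\bar\sigma_i)-(g(p_i)-g(\bar p_i))+(M_i-M(\bar p_i))\bar p_i.$$
Lemmas III.1 and III.2 therefore show that $M_i$ and $M(p_i)$ agree up to a factor $1+O(\delta)$, and that
$$\|\rho_i-\bar\rho_i\|_{p_i}^*=O(\delta),\qquad\|\bar\rho_i\|_i^*/r=u_i+O(\alpha),\qquad\bar\pi_i=(1+O(c_0\gamma))\pi_i.\tag{4}$$

Write $\|\zeta\|_H^2=\sum_i\|B_i\zeta\|_i^2$. If $\|\zeta\|_H\le1/(2\sqrt D)$, then $z+\zeta$ is feasible by (2), so $|\zeta|\le2e^\Lambda$. By homogeneity, $H$ is positive definite and
$$|\zeta|\le4\sqrt De^\Lambda\|\zeta\|_H.$$
Moreover $\|\sigma_i\|_i^*\le2$, so $|\langle b,\zeta\rangle|\le2\sqrt N\|\zeta\|_H$. Each increment satisfies either $\Delta b=\pm\beta b$ or $|\Delta b|\le2b_0$. In both cases,
$$|\langle\Delta b,\zeta\rangle|\le c_0\gamma\delta\|\zeta\|_H\quad\text{for all }\zeta.$$

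Pair the linear system with $\Delta z$, and use $|\tau|=\alpha$ and (4). This gives
$$\kappa\Big(\sum_i\|\Delta p_i\|_i^2\Big)^{1/2}\le(1+O(c_0\gamma))\delta,\qquad\sum_i(\operatorname{len}_i^k)^2\le25\delta^2.\tag{5}$$
In particular, Lemma III.1 applies to each $\Delta p_i$, and the new slacks are positive.

### C. The potential

Let $\Delta g_i=g(p_i+\Delta p_i)-g(p_i)$. The new residual is
$$\rho_i'=(1-\tau_i)\rho_i+\tau_i(\rho_i-\bar\rho_i)-\big(\Delta g_i+\kappa M(p_i)\Delta p_i\big)+\kappa(M(p_i)-M_i)\Delta p_i.$$
By (4) and Lemma III.1(3),
$$\|\rho_i'\|_{p_i}^*\le(1-\tau_i)ru_i+O(\delta)\tau_i+(1-\gamma+O(\delta))\kappa\|\Delta p_i\|_i.$$
The right side is $O(r)$. By Lemma III.1(1), passing to the norm at the new point adds at most $O(rD\|\Delta p_i\|_i)$, which is $O(c_0\gamma)\kappa\|\Delta p_i\|_i$. Dividing by $r$ and using (5), we obtain
$$u_i'\le u_i+d_i,\qquad d_i=e_i-\tau_iu_i,\qquad|e|\le(1-\gamma+O(c_0\gamma))\alpha.$$
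In particular $|d|\le2\alpha$, and $\eta|d_i|\le2c_0\gamma$.

If $\Psi\le e^\eta/2$, the new potential $\Psi'$ is at most $e^{2c_0\gamma}\Psi\le e^\eta$.

Otherwise $|\pi|^2\ge e^{2\eta}/(4N)$. Separating the indices with $u_i<1-\gamma/8$ gives
$$\sum_i\pi_i^2(1-u_i)\le\frac\gamma8|\pi|^2+Ne^{2\eta-\eta\gamma/4}\le\frac\gamma4|\pi|^2.$$
With (4), this yields
$$\sum_i\pi_i\tau_iu_i\ge(1-\gamma/4-O(c_0\gamma))\alpha|\pi|.$$
Furthermore, $\sum_i\pi_ie_i\le|e||\pi|$ and $\eta\sum_i\pi_id_i^2\le4c_0\gamma\alpha|\pi|$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\Psi'-\Psi\le\eta\sum_i\pi_id_i+\eta^2\sum_i\pi_id_i^2\le\eta\alpha|\pi|\Big(-\frac{3\gamma}4+O(c_0\gamma)\Big)\le0$$
for $c_0$ small enough. This proves (3).

### D. The output

After the last step, refresh all blocks and set
$$\nu_i=\frac1\theta\sum_x\frac{w_i(x)}{p_i(x)}\Big(1+\frac{\psi(x)^TM_i^{-1}\bar\rho_i}{p_i(x)}\Big)\delta_x.$$
By (1) and (4), the second term in the parentheses is $O(\sqrt Dr)$. Hence $\nu_i\ge0$. Also
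$$\theta\int\psi\,d\nu_i=M_ip_i+\bar\rho_i=\sigma_i,$$
so $(\nu_i)$ is feasible for $(\mathcal Q)$. The duality gap equals $\theta^{-1}\sum_i\langle\sigma_i,p_i\rangle\le2N/\theta\le e^{-\Lambda}$.

### E. The cost

We first check the hypotheses of Lemma III.2. Whenever (3) holds, Lemma III.1(4) and (2) give, for all $x\in X$,
$$\langle\sigma_i,c_i\rangle\ge\Big(\frac1{\sqrt D}-r\Big)\|c_i\|_{p_i}\ge\frac1{2Dp_i(x)}.$$
On the other hand,
$$\sum_i\langle\sigma_i,c_i\rangle=\sum_i\langle\sigma_i,p_i\rangle+\langle b,z\rangle\le e^{O(\Lambda)}.$$
Thus $p_i\ge e^{-O(\Lambda)}$ on $X$. Since also $|p_i|\le e^{O(\Lambda)}$, a refresh costs $\Lambda^{O(1)}$ operations.

By (5) and Minkowski's inequality, an interval of length $2^j$ triggers at most $100s^24^j$ refreshes. So if $2^j$ is the largest power of two dividing $k$, step $k$ refreshes at most $\min(N,200s^24^j)$ blocks. There are at most $k_{\max}/2^j$ such steps. The total number of refreshes is therefore $N\Lambda^{O(1)}$.

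To solve systems in $H$, we store a matrix $T_v$ indexed by the front of each node $v$. At leaf $i$ it is $B_i^TM_iB_i$. At any other node it is the sum of the matrices $S_{v'}$ of its children, defined as follows. Split the front of $v$ into its boundary $\partial$ and the remainder $\circ$, and store
$$G_v=(T_v)_{\circ\circ}^{-1},\qquad S_v=(T_v)_{\partial\partial}-(T_v)_{\partial\circ}G_v(T_v)_{\circ\partial}.$$
The inverse exists because $(T_v)_{\circ\circ}$ is a Schur complement of a principal submatrix of $H$. This is block Gaussian elimination. One pass up and one pass down the tree solve a system in $O(W)$ operations. Initialization costs $\Lambda^{O(1)}Wf^{\omega-2}$.

Suppose that $T=T_v$ changes by $VCV^T$, where $V$ has $r_v$ columns. The new matrices are
$$G'=G-GV_\circ C(\mathrm{Id}+V_\circ^TGV_\circ C)^{-1}V_\circ^TG,$$
$$S'=S+\widetilde V\,(C-CV_\circ^TG'V_\circ C)\,\widetilde V^T,\qquad\widetilde V=V_\partial-T_{\partial\circ}GV_\circ.$$
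The first identity is Woodbury's. The second follows by applying to $T+VCV^T$ the triangular congruence that makes $T$ block diagonal.

If $r_v\le f_v$, these formulas cost $O(f_v^2r_v^{\omega-2})$. If $r_v>f_v$, we recompute the node in $O(f_v^\omega)$ operations and pass up $S'-S$, with $\widetilde V=\mathrm{Id}$. A refreshed leaf has $r_v=D$, and column counts at most add up along the tree. So $K\ge1$ refreshes are absorbed in $\Lambda^{O(1)}W\min(K,f)^{\omega-2}$ operations.

All other work in a step is $\Lambda^{O(1)}W$. Summing over the steps gives
$$\Lambda^{O(1)}k_{\max}W\sum_{j<s}2^{-j}\min(4^j,f)^{\omega-2}\le\Lambda^{O(1)}\sqrt N\,W\max(1,f^{\omega-5/2}).$$
This also covers the initialization and the final refresh, because $f\le\Lambda^{O(1)}N$: the hypothesis on $(\mathcal Q^*)$ makes $z\mapsto(B_iz)_i$ injective, so $z$ has at most $ND$ coordinates. Proposition IV.1 is proved. $\square$

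## V. REDUCTION TO BLOCKS

*Proof of Theorem II.2.* Let $L=\lceil C\log\Theta\rceil$ with $C$ large. Compute a local model of error at most $e^{-L}$. Call a quantity *moderate* if it has an a priori bound $\exp(L^{O(1)})$.

**Pixel blocks.** Write the points of $X$ as $(t,u)$. Measures $\nu_i\ge0$ on $X$, $i\in I$, define
$$\mu=\sum_i\int u\,\delta_{i+t}\,d\nu_i,\qquad\|\mu\|_{\mathcal M}\le\sum_i\nu_i(X).$$
By polar decomposition, every admissible $\mu$ arises in this way with equality. Let $F_l(t)_i$ denote column $i$ of $F_l(t)$. The equations
$$E_lv_l=\sum_i\int u\,F_l(t)_i\,d\nu_i,\qquad v=\sum_lv_l\tag{6}$$
determine a vector $v=\tilde v(\nu)$, which satisfies
$$|\tilde v(\nu)-A\mu|\le\sqrt m\,e^{-L}\sum_i\nu_i(X).$$
Put
$$\tilde J(\nu)=\sum_i\nu_i(X)+\tfrac\lambda2|\tilde v(\nu)-y|^2.$$
For $C$ large, the data terms of $\tilde J(\nu)$ and $J(\mu)$ differ by at most $\varepsilon/8$ whenever $\sum_i\nu_i(X)\le J(0)+1$. Hence a representation $\nu^\star$ of $\mu^\star$ has $\tilde J(\nu^\star)\le J^\star+\varepsilon/8$. Conversely, $\tilde J(\nu)\le J^\star+\varepsilon/2$ implies $J(\mu)\le J^\star+\varepsilon$.

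**The block program.** In the complex case, split (6) into real and imaginary parts. Let $R$ be a moderate bound on the $N_0$ real coordinates of the $v_l$ and of $v$ at $\nu^\star$. We form $(\mathcal Q)$ from three kinds of blocks.

1) Each pixel measure $\nu_i$ is a block of cost $1$.
2) Each of the $N_0$ coordinates is replaced by $\int R(2t_1-1)\,d\nu'$, for a new block $\nu'$, and we add the equation $\nu'(X)=1$. The cost is $1$ for a coordinate of some $v_l$. It is $1+\frac\lambda2(R(2t_1-1)-y')^2$ for a coordinate of $v$, where $y'$ is the matching coordinate of $y$.
3) Each real equation, including those just added, receives a slack term $\int(2t_1-1)\,d\nu''$. The block $\nu''$ has constant cost $P\ge1$.

The third kind of block forces every coordinate of a dual feasible $z$ into $[-P,P]$. For moderate $P$, Proposition IV.1 thus applies with $\Lambda=L^{O(1)}$ and $N=mL^{O(1)}$. We take $\Lambda$ large enough that $e^{-\Lambda}\le\varepsilon/8$.

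Using $\nu^\star$ and Dirac masses, we see that the value of $(\mathcal Q)$ is at most $N_0+J^\star+\varepsilon/8$. The computed point therefore costs at most $N_0+J^\star+\varepsilon/4$. In the next two paragraphs, $Z$ denotes moderate quantities independent of $P$.

The slack blocks have total mass at most $Z/P$. Without them, all equations hold up to $Z/P$. Since $\|E_l^{-1}\|$ is moderate, the vector $v$ encoded by the second kind of block satisfies $|v-\tilde v(\nu)|\le Z/P$.

These blocks have masses within $Z/P$ of one. By Jensen's inequality, their total cost is at least $N_0+\frac\lambda2|v-y|^2-Z/P$. Hence
$$\tilde J(\nu)\le J^\star+\varepsilon/4+Z/P.$$
A sufficiently large moderate $P$ gives $J(\mu)\le J^\star+\varepsilon$ and $\lambda|v-A\mu|\le\varepsilon$.

By convexity, $J(\mu)-J^\star\ge\frac\lambda2|A(\mu-\mu^\star)|^2$. So $q=\lambda(y-v)$ satisfies $|q-q^\star|\le\varepsilon+\sqrt{2\lambda\varepsilon}$. Running the construction with $\varepsilon^2/(8(1+\lambda))$ in place of $\varepsilon$ proves 1). Item 2) follows from Lemma III.2 and Proposition IV.1.

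**The dissection.** Every block and every equation is attached to a site of $I$. Each site carries $L^{O(1)}$ of them. A block enters only equations at cyclic distance $L^{O(1)}$ from its site.

Split $I$ recursively by halving a longest side. On reaching a single site, split its blocks arbitrarily. For each dyadic $h\le n$, there are $O((n/h)^d)$ boxes with longest side in $[h,2h)$. Each has a front of size $L^{O(1)}h^{d-1}$. Nodes below a single site have fronts of size $L^{O(1)}$. Since $d\ge2$,
$$W\le L^{O(1)}\sum_h(n/h)^dh^{2d-2}\le L^{O(1)}m^{2-2/d},\qquad f\le L^{O(1)}m^{1-1/d}.$$
Proposition IV.1 gives 3), with $\omega<5/2$ and $\omega=3$ respectively. $\square$

*Proof of Proposition II.1.* In case 3), a single pair with $E=\mathrm{Id}$ is exact. Cases 1) and 2) are tensor products. Since $(\bigotimes E)^{-1}\bigotimes F=\bigotimes(E^{-1}F)$, it suffices to build one-dimensional models of size $L^{O(1)}$ and error $O(e^{-L})$.

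We use Cauchy's estimate in the following form. If a holomorphic function is $O(1)$ on the disc $|t-\frac12|\le1$, its Taylor polynomial of degree $4L$ at $\frac12$ has error $O(16^{-L})$ on $[0,1]$. The coefficients of this polynomial are $e^{O(L)}$.

For the Gaussian, discard the entries with $|i-j|>L$. The others are bounded on the disc by $e^{1/2\varsigma^2}$. Replace them by their Taylor polynomials, and take $E=\mathrm{Id}$.

For the low-pass filter, $\chi$ is $n$-periodic. The matrix to approximate is $\sum_{h=0}^{n-1}\chi(h+t)S^h$, where $(Sv)_j=v_{j+1}$ is the cyclic shift. The terms $h=0$ and $h=n-1$ are already local. They are treated by Taylor expansion, since the Fourier series of $\chi$ gives $|\chi(t)|\le e^\pi$ for $|\operatorname{Im}t|\le1$.

For $1\le h\le n-2$, put $x=h+t\in[1,n-1]$. The partial fraction expansion of the cosecant gives
$$\chi(x)=(-1)^h\,\frac{\sin\pi t}\pi\int_0^\infty\frac{e^{-xs}+e^{-(n-x)s}}{1+e^{-ns}}\,ds.$$
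Substitute $s=e^\xi$. On the strip $|\operatorname{Im}\xi|<\pi/4$ we have $|1+e^{-ns}|\ge1-1/e$. The new integrand is holomorphic there and tends uniformly to zero at infinity. Its $L^1$ norms on horizontal lines are bounded by an absolute constant $C_1$.

Under these conditions, the trapezoidal rule with step $1/L$ has error at most $2C_1/(e^{\pi^2L/2}-1)$ [25, Thm. 5.1]. Dropping the nodes with $|\xi|>L$ adds $O(e^{-L})$. There remain $2L^2+1$ nodes $s\in[e^{-L},e^L]$, with total weight $O(e^L)$.

For each node put $\zeta=-e^{-s}$. Up to its weight, the node contributes the functions
$$\tfrac1\pi\sin(\pi t)\,e^{-(1+t)s}\qquad\text{and}\qquad\tfrac1\pi\sin(\pi t)\,e^{-(2-t)s},$$
multiplied respectively by the matrices
$$\sum_{h=1}^{n-2}(-1)^he^{-(h-1)s}S^h=-(\mathrm{Id}-\zeta S)^{-1}(S-\zeta^{n-2}S^{-1}),$$
$$\sum_{h=1}^{n-2}(-1)^he^{-(n-2-h)s}S^h=-(\mathrm{Id}-\zeta S^{-1})^{-1}(S^{-2}-\zeta^{n-2}\mathrm{Id}).$$
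Both matrices have the form $E^{-1}F$ with local factors, and $\|E^{-1}\|\le2e^L$. Both functions are $O(1)$ on the disc, uniformly in $s$. Replacing them by their Taylor polynomials adds an error $O(e^L16^{-L})=O(e^{-L})$. All coefficients are explicit and can be computed within the required time. $\square$

## VI. STOPPING CRITERION AND MERGING

The algorithm stops after a number of steps fixed in advance, and $2N/\theta$ bounds its duality gap for $(\mathcal Q)$. Non-degeneracy is needed only if one wants individual spikes. In that case the merging step of [13] applies to our output. The following argument is standard; compare [11].

**Proposition VI.1.** *Consider real measures and $a=(a_j)_j$ of class $C^2$. Let $\mu^\star=\sum_i\alpha_i^\star\delta_{\xi_i}$ be a solution with finitely many interior atoms and all $\alpha_i^\star\ne0$. Assume that:*

1) *$1-|A^*q^\star(x)|\ge c\operatorname{dist}(x,\{\xi_i\})^2$ on $\Omega$, for some $c>0$.*
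2) *The vectors $a(\xi_i),\partial_1a(\xi_i),\dots,\partial_da(\xi_i)$, taken over all $i$, are linearly independent.*

*Fix disjoint balls $K_i\subset\Omega$ centered at the $\xi_i$. If $\varepsilon$ is small and $J(\mu)\le J^\star+\varepsilon$, then the mass and the center of mass of $\mu$ on $K_i$ are within $C\sqrt\varepsilon$ of $\alpha_i^\star$ and $\xi_i$. The constant $C$ depends on the instance.*

*Proof.* We have
$$J(\mu)-J^\star=\|\mu\|_{\mathcal M}-\int A^*q^\star\,d\mu+\tfrac\lambda2|A(\mu-\mu^\star)|^2.$$
Hence $\int\operatorname{dist}(x,\{\xi_i\})^2\,d|\mu|=O(\varepsilon)$ and $|A(\mu-\mu^\star)|=O(\sqrt\varepsilon)$. Taylor expansion on the balls gives
$$\sum_i\Big[(\mu(K_i)-\alpha_i^\star)\,a(\xi_i)+a'(\xi_i)\int_{K_i}(x-\xi_i)\,d\mu\Big]=O(\sqrt\varepsilon).$$
By linear independence, each coefficient is $O(\sqrt\varepsilon)$. Dividing the first moments by $\mu(K_i)$ finishes the proof. $\square$

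Under these assumptions, the constants of the instance enter the running time only through the choice of $\varepsilon$, and hence only polylogarithmically.
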